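# Efficient Inference and FDR Control for Markov Random Fields of Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov random fields are fitted by full likelihood, despite the intractable normalizing constant, in order to reach the Fisher information bound. This article asks how many parameters a field can have before that bound is out of reach. We consider $n$ independent observations of a discrete field with $p$ bounded parameters on a known graph of bounded degree, with no sparsity, mixing or high-temperature condition. Maximum likelihood can miss the bound once $p\gg\sqrt n$. We construct an estimator whose mean squared error matrix is at most $1+O(p/n)$ times the Cramér–Rao bound whenever $p\le cn/\log n$. In the same range the classical exact conditional test is efficient, and we use it for finite-sample false discovery rate control. Conversely, $p=o(n)$ is not enough. At $p\asymp n/\log\log n$ there is a linear contrast on which every estimator misses the bound by a diverging factor.

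## 1 Introduction

### 1.1 Backgrounds and Related Work

A discrete Markov random field (MRF) is an exponential family whose normalizing constant is usually intractable. Pseudo-likelihood [4] avoids the constant but in general loses information. Monte Carlo maximum likelihood [11] approximates the constant in order to keep that information.

Wei, Lei, Han and Zhang [24] carry the second approach into high dimensions. They construct a decorrelated score test, a one-step estimator with the Fisher variance, and false discovery rate (FDR) procedures. They allow $p\gg n$, but require that the parameter and the nuisance projection each have $O(1)$ nonzero entries. They also assume that the Fisher matrix has bounded eigenvalues. A field in which every vertex interacts with its neighbours is not sparse in this sense, and below the critical temperature its largest Fisher eigenvalue can be of order $p$.

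Without sparsity, the benchmark for exponential families is Portnoy's condition $p^2/n\to0$ [20]. The jackknife relaxes it to about $p^{3/2}/n\to0$ for regular Z-estimators [19]. Higher-order corrections [21] go further. Koltchinskii [13] treats smooth functionals for $p\le n^\alpha$, $\alpha<1$, given a sufficiently Gaussian initial estimator. Chang and Kuchibhotla [8] reach nearly linear dimension for precision matrices and regression parameters. These results need control of the derivatives of the functional or of the estimating equation. In an MRF, moving the parameter by $O(p^{-1/2})$ in Euclidean norm can change which phase dominates, so such control is not available.

A third approach removes the normalizing constant by conditioning on sufficient statistics, and simulates data sets with the same statistics [5, 9]. It is exactly valid, and its efficiency in fixed dimension is classical [18]. In growing dimension, the saddlepoint analysis of Tang and Reid [22] covers powers of $n$ below $1/2$ under eigenvalue bounds.

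### 1.2 Our Contributions

Our contributions are threefold.

First, for $p\le cn/\log n$ one estimator attains the Cramér–Rao bound for all linear contrasts, on every bounded-degree graph and at every fixed temperature (Theorem 3.1). The key step shows that conditioning on the sufficient statistics acts as a linear projection, with no Gaussian approximation of those statistics.

Second, in the same range the exact conditional confidence interval has the Fisher-optimal length (Theorem 3.2). Exact p-values then give finite-sample FDR control, with power governed by the Fisher information (Theorem 4.1).

Third, the range is optimal up to a factor $\log n/\log\log n$. No estimator is efficient for all contrasts at $p\asymp n/\log\log n$ (Theorem 5.1). None is efficient for all single coordinates at $p\asymp n$ (Theorem 5.2). Maximum likelihood already fails when $p\gg\sqrt n$ (Proposition 5.1).

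These results are statistical. We make no claim about computing time.

### 1.3 Outline and Notations

Section 2 defines the model and the estimator. Section 3 treats estimation, testing and confidence intervals, Section 4 treats FDR control, and Section 5 gives lower bounds. Proofs are in the Appendix.

Positive constants $c,C$ depend only on the quantities $\Delta,r,B$ below and may change between lines. Limits are taken along arbitrary sequences of models with these quantities fixed, so they are uniform. We write $\preceq$ for the positive semidefinite order, $\rightsquigarrow$ for weak convergence and $\Phi$ for the normal distribution function. Let $\mathrm h(m)=\sum_{l=1}^m1/l$, with $\mathrm h(0)=0$.

## 2 Preliminaries

### 2.1 Graphical Models within Exponential Families

Let $G$ be a known graph whose vertices take values in $\{0,\dots,r-1\}$. A *pattern* is a nonempty clique $V_j$ together with a vector $u_j\in\{1,\dots,r-1\}^{V_j}$. Any $p$ distinct patterns define a model
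$$
\mathrm P_\theta(x)=e^{\theta^\top\varphi(x)}/Z(\theta),\qquad \varphi_j(x)=1\{x_{V_j}=u_j\}.
$$
Using all patterns gives all strictly positive MRFs on $G$. Using vertices and edges with $r=2$ gives the Ising model.

**Assumption 2.1.** The maximum degree of $G$ is at most $\Delta$, and $\|\theta\|_\infty\le B$.

We observe independent $X_1,\dots,X_n\sim\mathrm P_\theta$. Put
$$
T=\sum_{i=1}^n\varphi(X_i),\quad \mu=\mathrm E\varphi(X_1),\quad H=\operatorname{cov}\varphi(X_1),\quad H_{j|-j}=1/(H^{-1})_{jj}.
$$
The Cramér–Rao bound for a contrast $a^\top\theta$ is $a^\top H^{-1}a/n$.

### 2.2 A Rao–Blackwellized Estimator

Let $\bar V_j$ consist of $V_j$ and its neighbours. For $A\subseteq V_j$, let $x^A$ be the configuration on $\bar V_j$ that equals $u_j$ on $A$ and $0$ elsewhere.

A *slot* for $j$ consists of the entries on $\bar V_j$ of $2^{|V_j|-1}$ specified observations. The slot is *on* if these observations display, in a fixed order, the configurations $x^A$ with $|V_j\setminus A|$ even. It is *off* if they display those with $|V_j\setminus A|$ odd. It is *active* if it is on or off. For an Ising edge, on means $(11,00)$ and off means $(10,01)$, with all neighbours equal to $0$. Switching between the two states is a move of the kind used in [9].

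We lay out pairwise disjoint slots. Colour the patterns greedily with a bounded number of colours, so that patterns of the same colour have disjoint sets $\bar V_j$. Cut the first $\lfloor n/2\rfloor$ observations into groups of size $2^\Delta$, and share the groups equally among the colours, ignoring remainders. Give each pattern one slot in each group of its colour.

Let $k_j$ count the active slots for $j$, and let $N_j$ count those that are on. Define
$$
\widetilde\theta_j=\mathrm h(N_j)-\mathrm h(k_j-N_j),\qquad \widehat\theta=\mathrm E[\widetilde\theta\mid T].\tag{1}
$$
Thus $\widehat\theta$ is the uniform average of $\widetilde\theta$ over all data sets with the observed value of $T$. It involves neither $Z(\theta)$ nor $B$.

**Lemma 2.1.** Suppose Assumption 2.1 holds, and put $\pi_j=e^{\theta_j}/(1+e^{\theta_j})$. Let $\mathcal W$ be the first $\lfloor n/2\rfloor$ observations with all active slots switched off. Given $\mathcal W$, the $N_j$ are independent $\operatorname{Bin}(k_j,\pi_j)$ variables, and
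$$
T=T_0(\mathcal W)+N+\sum_{i>n/2}\varphi(X_i)
$$
for a function $T_0$. Moreover, $\mathrm P(k_j<cn)\le Ce^{-cn}$ and $H\succeq cI$.

## 3 Efficient Estimation, Conditional Test and Confidence Interval

**Assumption 3.1.** We have $p\le c_0n/\log n$ for a sufficiently small constant $c_0=c_0(\Delta,r,B)>0$.

The next lemma replaces sparsity and eigenvalue conditions.

**Lemma 3.1.** Suppose Assumptions 2.1 and 3.1 hold. Let $J\subseteq[p]$. Let $s$ satisfy $\mathrm Es(X_1)=0$ and $\mathrm Es(X_1)^2=1$, and put $b=\mathrm E[s(X_1)\varphi_J(X_1)]$. Every function $f=f(T_J)$ satisfies
$$
\Big|\mathrm E\Big[f\,\big\{s(X_1)-b^\top(\widetilde\theta_J-\theta_J)\big\}\Big]\Big|\le \frac{C\sqrt p}{n}(\mathrm Ef^2)^{1/2}+Cn^{-5}\|f\|_\infty .
$$

Taking $s$ to be an efficient influence function gives our main result.

**Theorem 3.1.** Suppose Assumptions 2.1 and 3.1 hold. Then $\|\mathrm E\widehat\theta-\theta\|_\infty\le Ce^{-cn}$ and
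$$
\mathrm E\big[(\widehat\theta-\theta)(\widehat\theta-\theta)^\top\big]\preceq\Big(1+\frac{Cp}{n}\Big)\frac{H^{-1}}n .\tag{2}
$$
The remainder $\varrho=\widehat\theta-\theta-H^{-1}(T/n-\mu)$ satisfies $\mathrm E\varrho\varrho^\top\preceq Cpn^{-2}H^{-1}$. For every sequence of nonzero contrasts $a$,
$$
\frac{\sqrt n\,a^\top(\widehat\theta-\theta)}{\sqrt{a^\top H^{-1}a}}\rightsquigarrow\mathcal N(0,1).\tag{3}
$$
If $p\log n=o(n)$, the sample covariance of the $\varphi(X_i)$ may replace $H$ in (3).

The bound (2) is relative in every direction. This includes unit contrasts whose optimal variance is of order $1/(np)$, which arise when phases coexist.

We turn to exact inference on one coordinate. The law of $T_j$ given $T_{-j}$ depends only on $\theta_j$. Let $T_j'$ have this law with parameter $\alpha$, and let $U_j$ be an independent uniform variable. With the data held fixed, define
$$
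F_j(\alpha)=\mathrm P_\alpha(T_j'<T_j)+U_j\,\mathrm P_\alpha(T_j'=T_j).
$$
This function is nonincreasing, and $F_j(\theta_j)$ is uniform. Hence, for every $n$, $p$ and $\theta$, the interval
$$
\{\alpha:\ \eta/2\le F_j(\alpha)\le1-\eta/2\}\tag{4}
$$
has coverage exactly $1-\eta$. The question is whether conditioning on so many statistics makes it longer than necessary.

**Theorem 3.2.** Suppose Assumptions 2.1 and 3.1 hold. For every fixed $t$,
$$
\Phi^{-1}\Big(F_j\big(\theta_j+t/\sqrt{nH_{j|-j}}\big)\Big)=\sqrt{nH_{j|-j}}\,(\widehat\theta_j-\theta_j)-t+o_p(1).
$$
Consequently the endpoints of (4) are $\widehat\theta_j\pm\Phi^{-1}(1-\eta/2)/\sqrt{nH_{j|-j}}+o_p(n^{-1/2})$.

This is the length obtained in [24] under sparsity.

## 4 FDR Control

We test all hypotheses $\theta_j=0$ by applying the Benjamini–Yekutieli procedure [3] to exact p-values.

**Algorithm 1** (FDR control at level $q$).

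1. Compute $P_j=2\min\{F_j(0),1-F_j(0)\}$, and sort these values as $P_{(1)}\le\dots\le P_{(p)}$.
2. Let $\widehat k$ be the largest $k$ with $P_{(k)}\le qk/\{p\,\mathrm h(p)\}$, or $0$ if there is none.
3. Output the set $\widehat{\mathscr S}$ of indices of the $\widehat k$ smallest p-values.

**Theorem 4.1.** Algorithm 1 has $\operatorname{FDR}\le q$ for every $n$, $p$ and $\theta$. Suppose further that Assumption 2.1 holds, $p\to\infty$ and $p\log^2n=o(n)$. Fix $q,\epsilon>0$, and let $\mathscr S$ be a nonempty set such that
$$
\sqrt{nH_{j|-j}}\,|\theta_j|\ge(1+\epsilon)\sqrt{2\log\frac{p\log p}{|\mathscr S|}}\qquad\text{for all }j\in\mathscr S .
$$
Then $\mathrm E|\widehat{\mathscr S}\cap\mathscr S|/|\mathscr S|\to1$.

The first assertion is immediate from [3]. The power statement is the new part. For $|\mathscr S|=p^{1-\gamma}$ its threshold is $\sqrt{2\gamma\log p}$ to first order, which is the boundary for independent Gaussian test statistics [1].

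## 5 Lower Bounds

All models in this section are binary, have degree at most $5$, and satisfy $\|\theta\|_\infty\le B_0$ for an absolute constant $B_0$.

**Theorem 5.1.** There are constants $C_0,c>0$ with the following property. Let $C_0n/\log\log n\le p_n\le n$. Then there are models with at most $p_n$ parameters, and nonzero contrasts $a$, such that every estimator $\check\tau$ satisfies
$$
\sup_{\|\theta\|_\infty\le B_0}\mathrm P_\theta\Big(|\check\tau-a^\top\theta|\ge c(\log n)^{1/8}\sqrt{a^\top H(\theta)^{-1}a/n}\Big)\ge\frac12-o(1).
$$

So no bound of the form (2) holds throughout the range $p=o(n)$. The hard model has many rare phases. Their counts carry most of the Fisher information about $a^\top\theta$, but the counts are integers, and this prevents the information from being used without bias.

**Theorem 5.2.** Fix $\kappa>0$. No estimator $\check\theta$ satisfies $\sqrt{nH_{j|-j}}(\check\theta_j-\theta_j)\rightsquigarrow\mathcal N(0,1)$ along every sequence of models, parameters and coordinates with $p\le\kappa n$.

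**Proposition 5.1.** Let $p_n\to\infty$ with $p_n\le n$. There are models with at most $p_n$ parameters, parameter values and nonzero contrasts for which the maximum likelihood estimator satisfies
$$
\mathrm P\Big(|a^\top(\widehat\theta^{\rm ML}-\theta)|\ge \frac{cp_n}{\sqrt n}\sqrt{a^\top H^{-1}a/n}\Big)\ge\frac12-o(1).
$$

## 6 Concluding remarks

For bounded-degree MRFs, conditioning attains the Fisher bound up to dimension $n/\log n$, whereas likelihood maximization can fail just beyond $\sqrt n$. No method attains the bound for all contrasts at $n/\log\log n$. We have not located the threshold within this logarithmic window. For single coordinates, the open window runs from $n/\log n$ to $n$. Unbounded degree, and the cost of simulating data sets given $T$, are also left open.

# Appendix

## A A Binomial Smoothing Lemma

The law of $X$ is arbitrary in this section.

**Lemma A.1.** Let $\varphi(X)$ have at most $p$ coordinates, each in $\{0,1\}$. Let $N_j\sim\operatorname{Bin}(k_j,\pi_j)$ be independent of one another and of $X$. Assume $k_j\ge k$ and $|\theta_j|\le B$, where $\theta_j=\log\{\pi_j/(1-\pi_j)\}$. Define $\widetilde\theta$ by (1). Let $\mathrm Es(X)=0$, $\mathrm Es(X)^2=1$ and $b=\mathrm E[s\varphi]$.

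If $p\le ck$, there is a function $g$ with $\mathrm Eg(X,y)=0$ for every $y$ and $\mathrm Eg(X,N)^2\le Cp/k$, such that for all $f$,
$$
\Big|\mathrm E\Big[f(\varphi(X)+N)\big\{s(X)-b^\top(\widetilde\theta-\theta)-g(X,N)\big\}\Big]\Big|\le Cpe^{-ck/p}\|f\|_\infty .
$$

*Proof.* We solve an identity between generating functions as formal power series, and then truncate the solution.

**Step 1: Krawtchouk polynomials.** Write $N_j$ as a sum of independent Bernoulli variables $\xi_i$. For $0\le m\le k_j$ put
$$
\mathsf K_{j,m}(N_j)=\binom{k_j}m^{-1}\sum_{|A|=m}\prod_{i\in A}\frac{\xi_i-\pi_j}{\pi_j(1-\pi_j)}.
$$
Let $q_j=1-\pi_j+\pi_jz_j$ and $v_j=(z_j-1)/q_j$. The $\mathsf K_{j,m}$ are orthogonal, and
$$
\mathrm E[\mathsf K_{j,m}z_j^{N_j}]=v_j^mq_j^{k_j},\qquad 
\mathrm E\mathsf K_{j,m}^2=\binom{k_j}m^{-1}\{\pi_j(1-\pi_j)\}^{-m}\le\frac{m!}{\lambda^m},
$$
where $\lambda=(k/e)\min_j\pi_j(1-\pi_j)$.

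For a series $P=\sum_\kappa a_\kappa v^\kappa$, let $P_m$ be its homogeneous part of degree $m$. Its Bombieri norm [2] is defined by $[P_m]^2=\sum_{|\kappa|=m}a_\kappa^2\,\kappa!/m!$. This is the Frobenius norm of the associated symmetric tensor. Symmetrization is a contraction, so $[P_mP'_l]\le[P_m][P'_l]$.

If $P$ has degree at most $k_j$ in each $v_j$, put $P^\sharp(N)=\sum_\kappa a_\kappa\prod_j\mathsf K_{j,\kappa_j}(N_j)$. Then
$$
\mathrm E[P^\sharp z^N]=P(v)\prod_jq_j^{k_j},\qquad \mathrm E(P^\sharp)^2\le\sum_m\frac{m!}{\lambda^m}[P_m]^2.\tag{5}
$$

**Step 2: a formal identity.** We have $1/q_j=1-\pi_jv_j$ and $z_j/q_j=1+(1-\pi_j)v_j$. Hence
$$
\omega_j:=\log z_j=\sum_{m\ge1}\frac{\pi_j^m-(\pi_j-1)^m}m\,v_j^m,
$$
whose coefficients have absolute value at most $1$. Put
$$
Y=\varphi-\mathrm E\varphi,\qquad \Omega=Y^\top\omega,\qquad M=\sum_{l\ge0}\frac{\Omega^l}{(l+1)!}.
$$
Then $e^\Omega=1+\Omega M$, and $[\Omega_m]\le\sqrt p$ pointwise.

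Consider series whose coefficients are functions of $X$, with the complete norm
$$
\|P\|_*=\sum_m(4\sqrt p)^{-m}\big(\mathrm E[P_m]^2\big)^{1/2}.
$$
Multiplication by $\Omega$ has operator norm at most $1/3$. So multiplication by $M-1$ has norm at most $3(e^{1/3}-1)-1<1/5$, and $\|\mathrm Ee^\Omega-1\|_*<2/5$.

Let $\Pi$ be the $L^2$ projection onto the span of the $Y_j$, applied to each coefficient. It is a contraction for $\|\cdot\|_*$. Therefore the equation
$$
\Gamma=\Pi\big[(M-1)(s-\Gamma)\big]-(\mathrm Ee^\Omega-1)\Pi s
$$
has a solution with $\|\Gamma\|_*\le3/4$. Its constant term is zero, and its coefficients lie in the range of $\Pi$, so they have mean zero. Rearranging gives $\Pi[M(s-\Gamma)]=(\mathrm Ee^\Omega)\Pi s$. The coefficients of $\Omega$ also lie in the range of $\Pi$. Thus
$$
\mathrm E[(s-\Gamma)e^\Omega]=\mathrm E[\Omega M(s-\Gamma)]=(\mathrm Ee^\Omega)\,\mathrm E[\Omega s]=(\mathrm Ee^\Omega)\,b^\top\omega .
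$$
Define
$$
D=s-b^\top\omega-\Gamma,\qquad Q=\frac{z^\varphi}{\prod_jq_j}=\prod_j\{1+(\varphi_j-\pi_j)v_j\}.
$$
The series $Q$ is $e^\Omega$ times a nonrandom series, so
$$
\mathrm E[QD]=0.\tag{6}
$$
Since $\|b^\top\omega\|_*\le1/3$, we have $(\mathrm E[D_m]^2)^{1/2}\le2(4\sqrt p)^m$. Also $[Q_l]^2\le\binom pl/l!\le p^l/(l!)^2$ pointwise.

**Step 3: truncation.** Let $K=\lfloor\lambda/(512p)\rfloor\ge1$, and let the subscript $\le K$ denote truncation at total degree $K$. Put $g=(\Gamma_{\le K})^\sharp$. It has mean zero in $X$. By (5) and the bound $m!\le K^{m-1}$ for $1\le m\le K$,
$$
\mathrm Eg^2\le\sum_{m=1}^Km!\,(16p/\lambda)^m\le32p/\lambda .
$$

Let $R=\mathrm E[QD_{\le K}]$. This polynomial has degree at most $K+1\le k_j+1$ in each $v_j$. By (6), it has no terms of total degree at most $K$. By (5),
$$
\mathrm E\big[z^{\varphi+N}(D_{\le K})^\sharp\big]=R(v)\prod_jq_j^{k_j+1}.
$$
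Let $N'_j\sim\operatorname{Bin}(k_j+1,\pi_j)$ be independent, and form $R^\sharp$ with their Krawtchouk polynomials. Comparing coefficients in $z$ gives
$$
\mathrm E\big[f(\varphi+N)(D_{\le K})^\sharp\big]=\mathrm E\big[f(N')R^\sharp(N')\big].\tag{7}
$$
For $l\le K<m$ we have $m!\le2^mK^l(m-l)!$. Hence for $m>K$,
$$
\sqrt{\frac{m!}{\lambda^m}}\,[R_m]\le\sqrt{\frac{m!}{\lambda^m}}\sum_{l=0}^K2(4\sqrt p)^l\frac{p^{(m-l)/2}}{(m-l)!}\le2(m+1)\Big(\frac{32pK}\lambda\Big)^{m/2}\le2^{1-m}.
$$
By (5), the quantity (7) is at most $2^{1-K}\|f\|_\infty$ in absolute value.

**Step 4: harmonic numbers.** We have $\|b\|_1\le p$ and $K\ge ck/p$. It therefore remains to prove
$$
\mathrm E\big|\widetilde\theta_j-\theta_j-(\omega_{j,\le K})^\sharp\big|\le Ce^{-cK}.\tag{8}
$$
Drop the index $j$. From $\mathrm h(N)=\int_0^1(1-t^N)/(1-t)\,dt$ we obtain
$$
\mathrm E\widetilde\theta=\psi_k(\pi):=\sum_{l=1}^k\frac{\pi^l-(1-\pi)^l}l=\theta+O(e^{-ck}).\tag{9}
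$$
Tilting by $z^N$ changes $\pi$ to $\pi+\pi(1-\pi)v$. So the coefficient of $\mathsf K_m$ in $\widetilde\theta$ is the coefficient of $v^m$ in $\psi_k(\pi+\pi(1-\pi)v)$. For $m\ge1$, the negative binomial formula shows that it equals
$$
\frac1m\big\{\pi^m\,\mathrm P(k-N\ge m)-(\pi-1)^m\,\mathrm P(N\ge m)\big\}.
$$
For $m\le K$ both probabilities are $1-O(e^{-ck})$. The coefficient is then within $Ce^{-ck}$ of the corresponding coefficient of $\omega$, and $\mathrm E\mathsf K_m^2\le2^{-m}$.

For $m>K$, use $\mathrm P(k-N\ge m)^2\le\binom km(1-\pi)^m$ and $\mathrm P(N\ge m)^2\le\binom km\pi^m$. These bound the second moment of the $m$th term by $2\{\pi^m+(1-\pi)^m\}$. Summing proves (8). ∎

## B Proofs of Theorems and Lemmas in Sections 2 and 3

**Proof of Lemma 2.1.** Switching a slot for $j$ changes entries only on $V_j$, so it does not affect patterns disjoint from $V_j$. A clique that meets $V_j$ without lying in it contains a vertex of $\bar V_j\setminus V_j$. Its patterns therefore vanish in both states. If $V_l\subseteq V_j$, inclusion–exclusion gives
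$$
\sum_{A\subseteq V_j}(-1)^{|V_j\setminus A|}\varphi_l(x^A)=1\{l=j\}.
$$
Thus switching the slot on adds exactly $e_j$ to $T$.

The slots are disjoint. So the half-samples with a given $\mathcal W$ are obtained by switching the active slots freely, and their probabilities are proportional to $e^{\theta^\top N}$. This proves the binomial law and the decomposition of $T$.

Under Assumption 2.1, each vertex takes each value with conditional probability at least $c$, given all other vertices. Each slot is therefore active with probability at least $c$. The slots for $j$ use different observations, so Hoeffding's inequality gives the tail bound for $k_j$. Finally, $H$ does not depend on $n$, and for large $n$,
$$
nH=\operatorname{cov}T\succeq\mathrm E\operatorname{cov}(N\mid\mathcal W)\succeq cnI.\qquad∎
$$

**Proof of Lemma 3.1.** By exchangeability, we may replace $s(X_1)$ by the average of $s(X_i)$ over the $n_2=\lceil n/2\rceil$ indices $i>n/2$.

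Condition on $\mathcal W$, and suppose $\min_jk_j\ge cn$. Take $g$ from Lemma A.1 for $\varphi_J$ and $N_J$. Apply that lemma to each $i>n/2$, conditionally on the other observations of the second half, and average over $i$. Up to an error $Cpe^{-cn/p}\|f\|_\infty$, the conditional expectation of the product in Lemma 3.1 equals $\mathrm E[f\bar g\mid\mathcal W]$, where
$$
\bar g=\frac1{n_2}\sum_{i>n/2}g(X_i,N_J).
$$
Given $\mathcal W$ and $N$, these summands are independent and centred. Hence $\mathrm E[\bar g^2\mid\mathcal W]\le Cp/n^2$, and the Cauchy–Schwarz inequality gives the first term of the bound.

The event $\min_jk_j<cn$ has probability at most $Cpe^{-cn}$. Its contribution is exponentially small, since $\|b\|_1\le p$ and $|\widetilde\theta_j|\le\mathrm h(n)$. Finally, $pe^{-cn/p}\le n^{-5}$ when $c_0$ is small. We choose $c_0$ so that the lemma also holds with $B+1$ in place of $B$. ∎

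**Proof of Theorem 3.1.** The bias bound follows from (9) and Lemma 2.1.

Normalize $a^\top H^{-1}a=1$, so that $\|a\|_\infty\le1$ and $\|H^{-1}a\|_2\le C$. Apply Lemma 3.1 with
$$
J=[p],\qquad s=a^\top H^{-1}(\varphi-\mu),\qquad f=a^\top\varrho .
$$
Then $b=a$ and $|s|\le C\sqrt p$. Exchangeability gives $\mathrm E[s(X_1)\mid T]=a^\top H^{-1}(T/n-\mu)$, so the left side of the lemma is $\mathrm Ef^2$. Since $\|f\|_\infty\le Cp\log n$, it follows that $\mathrm Ef^2\le Cp/n^2$. This is the remainder bound. Lindeberg's theorem for the $s(X_i)$ now gives (3).

For (2) it remains to bound the cross term. By (9),
$$
\operatorname{cov}(\widetilde\theta_j,N_j\mid\mathcal W)=\pi_j(1-\pi_j)\psi_{k_j}'(\pi_j)=1-\pi_j^{k_j+1}-(1-\pi_j)^{k_j+1},
$$
and $\mathrm E[\widetilde\theta_j\mid\mathcal W]=\theta_j+O(e^{-ck_j})$. By Lemma 2.1, every entry of $\operatorname{cov}(\widetilde\theta,T)-I$ is therefore $O(e^{-cn})$. Hence
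$$
\mathrm E\big[f\,a^\top H^{-1}(T/n-\mu)\big]=n^{-1}a^\top\{\operatorname{cov}(\widetilde\theta,T)-I\}H^{-1}a=O(e^{-cn}),
$$
which proves (2).

Let $\widehat H$ be the sample covariance. We have $\|H^{-1/2}(\varphi-\mu)\|_2^2\le Cp$ and $\mathrm E\|H^{-1/2}(T/n-\mu)\|_2^2=p/n$. If $p\log n=o(n)$, the matrix Chernoff inequality [23] gives $\|H^{-1/2}\widehat HH^{-1/2}-I\|_{\rm op}=o_p(1)$. ∎

**Proof of Theorem 3.2.** Put $w(\theta)=H_{j|-j}H^{-1}e_j$. This vector minimizes $w^\top Hw$ subject to $w_j=1$, and the minimum is $H_{j|-j}\in[c,1]$. Hence $\|w\|_2\le C$. The efficient score $w^\top(\varphi-\mu)$ is uncorrelated with $\varphi_{-j}$.

Let $\iota$ be the value of $H_{j|-j}$ at the true parameter. Put $S=w^\top(T-n\mu)/\sqrt{n\iota}$. By Theorem 3.1, $S=\sqrt{n\iota}(\widehat\theta_j-\theta_j)+o_p(1)$. Define a path by
$$
\theta(0)=\theta,\qquad \theta'(t)=w(\theta(t))/\sqrt{n\iota}.
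$$
For bounded $t$, the increment $\delta=\theta(t)-\theta$ has $\|\delta\|_2=O(n^{-1/2})$ and $\delta_j=t/\sqrt{n\iota}$. Let $L_t$ be the likelihood ratio of the sample under $\theta(t)$ against $\theta$.

Apply Lemma 3.1 along the path, with $J=[p]\setminus\{j\}$ and $s$ the normalized efficient score, so that $b=0$. For $|f|\le1$ this gives
$$
\Big|\frac d{dt}\mathrm E_{\theta(t)}f(T_{-j})\Big|\le C\sqrt{p/n}.
$$
Thus $\mathrm E[L_t\mid T_{-j}]\to1$ in $L^1$.

Next, $|\delta^\top(\varphi-\mu)|=O(\sqrt{p/n})=o(1)$ pointwise. So single-observation densities along the path agree up to factors $1+o(1)$, and so do the quadratic forms of the Fisher matrices. By the minimizing property, $w'=w(\theta(t))$ satisfies
$$
(w'-w)^\top H(w'-w)=w'^\top Hw'-\iota=o(1),
$$
uniformly for bounded $t$. Integrating gives $\sqrt n\,\|H^{1/2}(\delta-tw/\sqrt{n\iota})\|_2\to0$. Therefore
$$
\log L_t=\delta^\top(T-n\mu)-\frac{n}2\delta^\top H\delta\,(1+o(1))=tS-\frac{t^2}2+o_p(1).
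$$

The difference $\log L_t-tS$ is a function of $T_{-j}$. It follows that
$$
\mathrm E[e^{tS}\mid T_{-j}]=e^{tS}L_t^{-1}\,\mathrm E[L_t\mid T_{-j}]\to e^{t^2/2}
$$
in probability. Every subsequence has a further subsequence along which this holds almost surely for all rational $t$, and then for all $t$ by convexity. Along it, the conditional law of $S$ tilted by $e^{tS}$ converges to $\mathcal N(t,1)$, with uniform convergence of distribution functions.

This tilt corresponds to $\alpha=\theta_j+t/\sqrt{n\iota}$. Hence $F_j(\alpha)=\Phi(S-t)+o_p(1)$. Tightness of $S$ gives the expansion, and monotonicity of $F_j$ gives the endpoints. ∎

## C Proof of the Theorem in Section 4

**Proof of Theorem 4.1.** Null p-values are uniform. The procedure of [3] then has $\operatorname{FDR}\le q$ under arbitrary dependence.

For the power, put
$$
u^2=2\log\frac{p\log p}{|\mathscr S|},\qquad \eta=\frac{q|\mathscr S|}{4p\,\mathrm h(p)}.
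$$
Then $u\to\infty$ and $\Phi^{-1}(1-\eta)\le(1+o(1))u$. It suffices to show that $\mathrm P(P_j\le2\eta)\to1$ uniformly over $j\in\mathscr S$. Indeed, a fraction $1-o_p(1)$ of $\mathscr S$ then has $P_j\le2\eta$. Algorithm 1 selects all such indices once there are at least $|\mathscr S|/2$ of them.

Suppose $\theta_j>0$; the other sign is symmetric. The test $F_j(0)\ge1-\eta$ is most powerful among tests whose rejection probability is $\eta$ on the whole hyperplane $\theta_j=0$ [15, Section 4.4]. So it is enough to exhibit one such test with power tending to one.

Take $m=\lceil u^2\rceil=O(\log n)$ disjoint batches of size $n'=\lfloor n/m\rfloor$. Assumption 3.1 eventually holds for $n'$. Let $Z_l(\alpha)$ be $\Phi^{-1}(F_j(\alpha))$ computed from batch $l$, with independent randomizations. Reject when $m^{-1/2}\sum_lZ_l(0)\ge\Phi^{-1}(1-\eta)$. This test has rejection probability exactly $\eta$ on the hyperplane.

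Put $t=1+\epsilon/2$. Eventually $\theta_j\ge t/\sqrt{n'H_{j|-j}}$, so
$$
Z_l(0)\ge Z_l\big(\theta_j-t/\sqrt{n'H_{j|-j}}\big)=:Z_l(\theta_j)+D_l .
$$
The $Z_l(\theta_j)$ are independent standard normal variables. We have $D_l\ge0$, and Theorem 3.2 gives $\mathrm E\min(D_l,t)\to t$. The test statistic is therefore at least $O_p(1)+(t-o_p(1))u$. It exceeds the threshold with probability tending to one. ∎

## D Proofs of Theorems in Section 5

We use spins $\sigma_i=2x_i-1$. The basic component is a low-temperature ferromagnet on an expander, analysed through polymers as in [12].

**Lemma D.1.** There is a constant $\beta$ with the following property. For every large even $L$ there is a cubic graph on $[L]$ and numbers $m_i\in[0.9,1]$ such that, under the Ising law $\mathsf m(\sigma)\propto\exp(\beta\sum_{i\sim l}\sigma_i\sigma_l)$,
$$
\mathsf m(s\sigma_i=-1)\le0.1,\qquad \mathsf m\Big(\Big|\sum_ic_i(s\sigma_i-m_i)\Big|\ge t\Big)\le4e^{-t^2/(5L)}
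$$
for all $t\ge0$ and $c_i\in[-1,1]$. Here the *phase* $s$ is the sign of $\sum_i\sigma_i$, with ties broken by $\sigma_1$. It is a fair sign independent of $s\sigma$. In particular, $\mathrm E\sigma_i\sigma_l\ge3/5$ for all $i,l$.

*Proof.* Independence follows from spin-flip symmetry. Choose a cubic graph in which every set $\gamma$ of at most $L/2$ vertices has at least $c|\gamma|$ boundary edges [6]. Let $\mathsf m_+$ be $\mathsf m$ conditioned on every minus component having at most $L/2$ vertices. This event contains $\{s=1\}$, so the law of $s\sigma$ is at most $2\mathsf m_+$. Put $m_i=\mathrm E_+\sigma_i$.

Give each connected set $\gamma$ with $|\gamma|\le L/2$ the weight
$$
w_\gamma(z)=\exp\Big(-2\beta|\partial\gamma|-2z\sum_{i\in\gamma}c_i\Big).
$$
Let $\Xi(z)$ be the sum of the products of weights over families of disjoint, nonadjacent such sets. Then $\mathrm E_+e^{z\sum c_i\sigma_i}=e^{z\sum c_i}\,\Xi(z)/\Xi(0)$.

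At most $(3e)^k$ connected sets of size $k$ contain a given vertex. So for large $\beta$ we have $\sum_{\gamma\ni i}|w_\gamma(z)|e^{|\gamma|}\le1/20$ whenever $|z|\le1$. In particular, $\mathsf m_+(\sigma_i=-1)\le\sum_{\gamma\ni i}w_\gamma(0)\le1/20$.

We use the Kotecký–Preiss theorem ([14]; [10, Theorem 5.4]). Suppose that for each $\gamma$, the sum of $|w_{\gamma'}|e^{|\gamma'|}$ over all $\gamma'$ incompatible with $\gamma$ is at most $|\gamma|$. Then $\log\Xi$ is analytic and $|\log\Xi|\le\sum_\gamma|w_\gamma|e^{|\gamma|}$.

Here the first sum is at most $4|\gamma|/20$, so $|\log\Xi|\le L/20$ on the unit disc. Cauchy's estimates give $\log\mathrm E_+e^{z\sum c_i(\sigma_i-m_i)}\le Lz^2/10$ for real $|z|\le1/2$. For $t\le2L$, Chernoff's bound with $z=\pm t/(4L)$ gives the tail estimate. For larger $t$ the event is empty. ∎

**Proof of Theorem 5.1.** We use phases as logical bits, following Sly [7], and compare two product priors, as in [16].

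**Step 1: a field with many rare phases.** Put $\nu=\sqrt{\log n}$ and $d=\lceil\nu^{3/2}\rceil$. Let $\mathcal K=\mathbb F_2^d\setminus\{0\}$ and $D=|\mathcal K|=n^{o(1)}$. Let $L$ be the largest even integer not exceeding $p_n/(4D)$.

For each $w\in\mathcal K$, take a copy $\sigma^w$ of the ferromagnet, with phase $s_w$. To the triples $\ell=\{w,w',w+w'\}\subseteq\mathcal K$, assign pairwise disjoint sets $I_\ell\subseteq[L]$ of size $\lfloor L/D^2\rfloor$. For $k\in\mathbb F_2^d$, let $\chi_k(w)=(-1)^{k\cdot w}$. Define
$$
M_w=\frac{\sum_i\sigma_i^w}{\sum_im_i},\qquad R_\ell=\frac{\sum_{i\in I_\ell}\prod_{w\in\ell}\sigma_i^w}{\sum_{i\in I_\ell}m_i^3},\qquad F_k=2^{-d}\Big(1+\sum_{w\in\mathcal K}\chi_k(w)M_w\Big).
$$
For $\eta\in[0,1]^{\mathcal K}$, let
$$
\mathrm P_\eta\propto\mathsf m^{\otimes D}\exp\Big\{D\log n\sum_\ell R_\ell+F_0\log\frac n\nu+\sum_{k\in\mathcal K}\eta_kF_k\Big\}.
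$$
These laws belong to one model of degree at most $5$, with at most $4DL\le p_n$ patterns. Its parameter $\theta(\eta)$ is affine in $\eta$. It is bounded, because all added coefficients are at most $n^{-1+o(1)}$ in absolute value.

Let $\mathcal G$ be the event that all $|M_w-s_w|$ and all $|R_\ell-\prod_{w\in\ell}s_w|$ are at most $n^{-2/5}$. Under $\mathsf m^{\otimes D}$, this event is independent of the phases. By Lemma D.1 it fails with probability at most $\exp(-n^{1/5-o(1)})$; for $R_\ell$, replace the three factors one at a time.

The exponent defining $\mathrm P_\eta$ is bounded by $n^{o(1)}$. On $\mathcal G$ it is within $n^{-2/5+o(1)}$ of the value obtained by substituting the phases. A phase vector that is not a character violates some triple, which costs a factor $n^{-2D}$. For $s=\chi_k$, the substitution gives $F_{k'}=1\{k'=k\}$. With $\mathcal A_k=\mathcal G\cap\{s=\chi_k\}$, we conclude that
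$$
\mathrm P_0(\mathcal A_k)=\frac\nu n\big(1+O(n^{-1/3})\big)\quad(k\in\mathcal K),\qquad \mathrm P_0\Big(\bigcup_{k\in\mathbb F_2^d}\mathcal A_k\Big)\ge1-n^{-D}.\tag{10}
$$

**Step 2: Poisson and Gaussian approximation.** Let $Y\in\mathbb R^{\mathcal K}$ have coordinates $F_k-\mathrm E_0[F_k\mid\mathcal A_0]$. Then $\|Y\|_\infty\le3$. In the maximum norm, $Y$ is within $2n^{-2/5}$ of $0$ on $\mathcal A_0$, and of $e_k$ on $\mathcal A_k$.

Put $\Sigma=n\operatorname{cov}_0(Y\mid\mathcal A_0)$. The law $\mathrm P_0(\cdot\mid\mathcal A_0)$ is at most twice $\mathsf m^{\otimes D}(\cdot\mid s=\chi_0)$. Under the latter law, the $M_w$ are independent with variances at most $C/L$. Orthogonality of characters gives $\Sigma\preceq vI$ with $v=Cn/p_n$. Choose $C_0$ so large that
$$
e^{2\pi^2v}\le\nu^{1/8}.\tag{11}
$$

Suppose $g$ and its partial derivatives up to order three are bounded by $n^{o(1)}e^{\|y\|_1}$ at each point $y$. Taylor's formula and (10) give
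$$
\mathrm E_0g(Y)=g(0)+\frac1n\Big[\nu\sum_k\{g(e_k)-g(0)\}+\frac12\operatorname{tr}\big(\Sigma\nabla^2g(0)\big)\Big]+O(n^{-6/5+o(1)}).\tag{12}
$$

Give the estimator an additional independent observation $U\sim\mathcal N((vI-\Sigma)\eta,\,vI-\Sigma)$, and put $W=U+\sum_iY(X_i)$. Apply (12) to $e^{\eta^\top y}$. Uniformly in $\eta$ and in the data, the likelihood ratio of $\eta$ against $0$ is
$$
(1+o(1))\prod_k\Lambda_{\eta_k}(W_k),\qquad \Lambda_\zeta(x)=\exp\{\zeta x-\nu(e^\zeta-1)-v\zeta^2/2\}.\tag{13}
$$
For real $t$ we have $\Lambda_t=d\mathrm Q_t/d\mathrm Q_0$, where $\mathrm Q_t$ is the convolution of $\operatorname{Poisson}(\nu e^t)$ and $\mathcal N(vt,v)$.

Now let $f$ and its partial derivatives up to order three be bounded by $n^{o(1)}$. Apply (12) to $e^{\eta^\top y}f(x+y)$ and divide by $\mathrm E_0e^{\eta^\top Y}$. Up to $O(n^{-6/5+o(1)})$, the expectation $\mathrm E_\eta f(x+Y)$ equals
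$$
f(x)+\frac1n\Big[\nu\sum_ke^{\eta_k}\{f(x+e_k)-f(x)\}+(\Sigma\eta)^\top\nabla f(x)+\frac12\operatorname{tr}\big(\Sigma\nabla^2f(x)\big)\Big].
$$
The same expansion holds if $Y$ is replaced by an $\mathcal N(\Sigma\eta/n,\Sigma/n)$ vector plus independent Poisson coordinates of means $\nu e^{\eta_k}/n$. Replacing the $n$ summands one at a time gives
$$
|\mathrm E_\eta f(W)-\mathrm Ef(W^\circ)|\le n^{-1/5+o(1)},\qquad W^\circ\sim\bigotimes_k\mathrm Q_{\eta_k}.\tag{14}
$$

**Step 3: two indistinguishable priors.** The Poisson term in (13) vanishes at $\zeta=2\pi i$. Hence $|\Lambda_{2\pi i}|=e^{2\pi^2v}$, however large $\nu$ is. We imitate this imaginary parameter value by a signed measure on real values.

Let $\lambda_0,\dots,\lambda_m$ be the Lagrange basis polynomials for the nodes $t_l=l/m$, and put $\rho_l=\operatorname{Im}\lambda_l(2\pi i)$. Then
$$
\sum_l\rho_l=0,\qquad\sum_l\rho_lt_l=2\pi,\qquad|\rho_l|\le(14e)^m .
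$$
On the circle $|\zeta|=15$ we have $\|\Lambda_\zeta\|_{L^2(\mathrm Q_0)}\le e^{C\nu}$ and $|2\pi i-t_l|/|\zeta-t_l|\le1/2$. Hermite's contour formula for the interpolation error therefore gives
$$
\Big\|\sum_l\lambda_l(2\pi i)\Lambda_{t_l}-\Lambda_{2\pi i}\Big\|_{L^2(\mathrm Q_0)}\le2^{-m}e^{C\nu}.
$$
Choose $m\asymp\nu$ so that the right side is at most $1$. Taking imaginary parts and using (11),
$$
\Big\|\sum_l\rho_l\Lambda_{t_l}\Big\|_{L^2(\mathrm Q_0)}\le2\nu^{1/8}.\tag{15}
$$

Put $\varepsilon=D^{-1/2}\nu^{-1/4}$, and define
$$
\mathsf G_0=\Big(1-\frac1\nu\Big)\delta_0+\frac1{m\nu}\sum_{l=1}^m\delta_{t_l},\qquad \mathsf G_1=\mathsf G_0+\varepsilon\sum_{l=0}^m\rho_l\delta_{t_l}.
$$
We have $\varepsilon e^{C\nu}\to0$ for every $C$. So for large $n$ both are probability measures, with variances at most $2/\nu$. Their means differ by $2\pi\varepsilon$.

Draw the $\eta_k$ independently from $\mathsf G_0$, or independently from $\mathsf G_1$. By (13), the likelihood ratio of the second mixture against the first is
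$$
(1+o(1))\prod_k\{1+\varepsilon\phi(W_k)\},\qquad \phi=\frac{\sum_l\rho_l\Lambda_{t_l}}{\int\Lambda_t\,d\mathsf G_0(t)}.
$$
The value $\phi(x)$ is the mean of a function bounded by $e^{C\nu}$, under a measure on $[0,1]$ tilted by $e^{tx}$. So $\phi$ and its first three derivatives are bounded by $e^{C\nu}=n^{o(1)}$.

Under the first prior, the $\phi(W_k^\circ)$ are independent and centred. By (15), their second moments are at most $8\nu^{1/4}$. By (14), both $(\varepsilon\sum_k\phi(W_k))^2$ and $\varepsilon^2\sum_k\phi(W_k)^2$ have expectation at most $8\nu^{-1/4}+o(1)$. The likelihood ratio thus tends to $1$ in probability. The total variation distance between the two mixtures therefore tends to $0$.

**Step 4: the contrast.** Let $\mathcal A=\bigcup_{k\in\mathcal K}\mathcal A_k$, and define
$$
g=\frac{1_{\mathcal A}}{\mathrm P_0(\mathcal A)}-\frac{1_{\mathcal A_0}}{\mathrm P_0(\mathcal A_0)},\qquad a=\mathrm E_0[g\varphi].
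$$
By (10),
$$
a^\top\{\theta(\eta)-\theta(0)\}=\mathrm E_0[g\,\eta^\top Y]=\frac1D\sum_k\eta_k+O(n^{-1/4}).
$$
Under either prior, this average has standard deviation $O((D\nu)^{-1/2})=o(\varepsilon)$. So $a^\top\theta$ is within $o_p(\varepsilon)$ of a constant, and the constants for the two priors differ by $2\pi\varepsilon$. By Step 3, every estimator errs by at least $\varepsilon$ with probability at least $1/2-o(1)$ for some $\eta$.

Finally, $g'=g\,d\mathrm P_0/d\mathrm P_\eta$ satisfies $\mathrm E_\eta g'=0$ and $\mathrm E_\eta[g'\varphi]=a$. The density ratio is bounded on the support of $g$. Projecting $g'$ onto the centred statistics gives
$$
\frac{a^\top H(\theta(\eta))^{-1}a}n\le\frac{\mathrm E_\eta g'^2}n\le\frac C{D\nu}=\frac{C\varepsilon^2}{(\log n)^{1/4}}.\qquad∎
$$

**Proof of Theorem 5.2.** We use a random-sign prior in the manner of [17]. Take two copies $x,y\in\{\pm1\}^L$ of the ferromagnet, and further spins $z_1,\dots,z_L$. Add the edges $x_iz_i$ and $y_iz_i$, and a target edge $x_1y_1$ with coupling $\alpha$. With all vertex and edge patterns there are $8L+1$ parameters, so we can take $L\asymp\kappa n$. The target coordinate in the $\{0,1\}$ coding is $4\alpha$, and standardized errors are unaffected by this factor.

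In the null model, all added couplings vanish. By symmetry, $x_1y_1$ is uncorrelated with every other spin statistic. So the Fisher variance for $\alpha$ is $1$. The overlap $R=L^{-1}\sum_ix_iy_i$ satisfies $\mathrm E[x_1y_1R]\ge1/3$ by Lemma D.1.

In the alternative, set $\alpha=n^{-1/2}$ and add the interaction $\epsilon\sum_i\xi_iz_i(x_i-y_i)$, where the $\xi_i$ are independent fair signs. Put $\lambda=\frac12\log\cosh2\epsilon$. Choose $\epsilon$ so that $L\lambda=\rho/\sqrt n$ for a small constant $\rho>0$. Summing out $z$ tilts the law of $(x,y)$ by $\exp\{(x_1y_1-\rho R)/\sqrt n\}$, whatever $\xi$ is. For $n$ observations, this part has Kullback–Leibler divergence at most
$$
\tfrac12\mathrm E(x_1y_1-\rho R)^2+o(1)\le\tfrac12-\tfrac\rho3+\tfrac{\rho^2}2+o(1).
$$

Given $(x,y)$, the mean of $z_i$ is $0$ or $\pm\xi_i\tau$, where $\tau^2=\tanh^22\epsilon\le4\lambda$. The conditional mixture law of all the $z$ data, compared with the uniform law, therefore satisfies
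$$
1+\chi^2\le\cosh(n\tau^2)^L\le e^{8\rho^2n/L}.
$$
By the chain rule, the divergence of the alternative mixture from the null is at most
$$
\tfrac12-\tfrac\rho3+\rho^2\big(\tfrac12+8n/L\big)+o(1).
$$
For small $\rho$, its limit superior is below $1/2$.

Suppose the stated estimator exists. The Fisher variance for $\alpha$ under the alternative does not depend on $\xi$, as one sees by flipping the $z_i$. It lies in $[1,C]$. Along a subsequence, $\sqrt n\check\alpha$ then converges to $\mathcal N(0,1)$ under the null and to some $\mathcal N(1,\varsigma^2)$ under the mixture. The divergence between these limits is at least $1/2$. This contradicts data processing and lower semicontinuity. ∎

**Proof of Proposition 5.1.** Model A is the ferromagnet in the $\{0,1\}$ coding, with all vertex and edge patterns and $L\asymp p_n$. Model B adds a pendant vertex $z_i$ to each $x_i$, together with the single pattern $x_iz_i$. Its coefficient $\gamma_i$ has true value $0$.

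With probability tending to one, $0<N_j<k_j$ for all $j$. Then all points $T\pm e_j$ are attainable, so $T$ is interior to the convex support. Both maximum likelihood estimators therefore exist.

In each model take $a=\operatorname{cov}(\varphi,L^{-1}\sum_ix_i)$, so that $a^\top H^{-1}a\le1$. By Lemma D.1, the entry $a_i$ for $x_i$ is at least $3/20$. The entry for $x_iz_i$ is $a_i/2$.

Under Model B, the marginal law of $x$ belongs to Model A, with vertex parameters $\theta_i+\log\{(1+e^{\gamma_i})/2\}$. The likelihood factorizes into this marginal and the conditional laws of the $z_i$. On the same $x$ data, the two estimation errors for $a^\top\theta$ therefore differ by
$$
\sum_ia_i\Big(\log\frac{1+e^{\widehat\gamma_i}}2-\frac{\widehat\gamma_i}2\Big)=\sum_ia_i\log\cosh(\widehat\gamma_i/2).
$$
Given the $x$ data, the $\widehat\gamma_i$ are independent empirical log-odds of at most $n$ fair coins. Each exceeds $n^{-1/2}$ in absolute value with probability at least $c$. The sum is thus at least $cL/n$ with probability tending to one. In one of the two models, the error is then at least $cL/(2n)$ with probability at least $1/2-o(1)$. ∎
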